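# How Few SAM Steps Are Enough? Sharp Thresholds for Randomized Sharpness-Aware Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-aware minimization (SAM) moves along a manifold of minimizers so as to reduce the top Hessian eigenvalue $\lambda_1$, at twice the cost of gradient descent. Randomized sharpness-aware training (RST) takes a SAM step only with probability $p$. We determine how small $p$ can be. For full-batch training with small learning rate $\alpha$, small radius and a vanishing random perturbation, we prove that RST follows the limiting path of SAM when $p/\alpha$ is any constant at least $\lambda_1/2$. The constant $1/2$ is optimal. Thus the implicit bias of SAM is available at $O(\alpha)$ relative overhead. Below the threshold the bias changes. If the lower spectrum is dense, RST ignores all eigenvalues above $\pi p/\alpha$. For small $p/\alpha$ it reduces the smallest nonzero eigenvalue, and it can move toward the sharpest minimum. Finally, on high-dimensional quadratic losses with $\alpha\lambda<1$, we show that the least fraction of SAM steps with which any schedule can select the eigenvalue $\lambda$ is exactly $\frac2\pi\arcsin\frac{\alpha\lambda}{2-\alpha\lambda}$.

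## 1 Introduction

An overparameterized network has many minimizers, and the optimizer decides which one is found. SAM [1] favors flat minimizers by evaluating the gradient at an adversarially perturbed point. This takes two forward-backward propagations per iteration.

Several methods lower this cost by subsampling or by reusing gradients [4, 5]. The simplest is RST, proposed by Zhao, Zhang and Hu [2], which flips a coin at each iteration and takes a SAM step with probability $p$. Averaging over the coin, they interpret RST as gradient norm regularization [3] with its coefficient multiplied by $p$. Their general version, G-RST, compensates by dividing the coefficient by $p$. Taken literally, this argument says that the overhead can be made arbitrarily small at no loss. Their experiments, however, deteriorate at small $p$, and their convergence theorems do not identify the minimizer that is selected.

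For $p=1$ the selection mechanism is known. The gradient aligns with the top Hessian eigenvector, and full-batch SAM then follows the gradient flow of $\lambda_1$ along the minimizers [6, 7]. We ask how many SAM steps this mechanism needs, and whether a better schedule can need fewer.

Our contributions are as follows.

1. We prove that RST and G-RST follow the gradient flow of $\lambda_1$ when $p=\kappa\alpha$ with $\kappa\ge\lambda_1/2$. No initial alignment is assumed. Per iteration, G-RST moves along this flow faster than SAM (Theorem 1).
2. We prove that the constant $1/2$ is optimal and that lower rates give different regularizers. The eigenvalues above $\pi\kappa$ drop out when the lower spectrum is dense, and only the smallest nonzero eigenvalue remains when $\kappa$ is small (Theorem 2).
3. We find the exact critical fraction of SAM steps over all schedules on quadratic losses, at finite learning rate (Theorem 3). At small learning rate, the threshold for a constant probability exceeds it by a factor of only $\pi/2$.

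### 1.1 Other Related Works

Bartlett, Long and Bousquet [6] and Wen, Ma and Li [7] are the closest works, and both treat $p=1$. We use their kind of limit and the projection method of Li, Wang and Arora [9]. Arora, Li and Panigrahi [8] analyze normalized gradient descent, also with a small injected noise. We borrow their invariant sets and their idea of monitoring the top coordinate when the gradient is small. Wen et al. [7] show that explicitly minimizing the ascent-direction sharpness favors the smallest nonzero eigenvalue, while SAM does not. Theorem 2 shows that rare SAM steps do have that bias. Zhou et al. [10] study a single late switch to SAM, and [11] studies such allocations empirically. We know of no earlier threshold for the frequency of SAM steps.

Our use of growth rates and accessibility is adapted from the theory of stochastic persistence [12, 13]. The inequalities behind the constant $\pi$ are instances of weighted potential theory [14, 15, 16]. Logarithmic potentials have also been used to design random step sizes [17]. We prove the versions that we need.

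## 2 Method

### 2.1 Overview of Randomized Sharpness-Aware Training

Let $L$ be the loss, $\alpha$ the learning rate, $\rho$ the radius and $\gamma>0$ the penalty coefficient. Put $u_t=\nabla L(\theta_t)/\|\nabla L(\theta_t)\|$ and $\varepsilon=\alpha\gamma$. We study

$$
\theta_{t+1}=\theta_t-\alpha\nabla L(\theta_t)-X_t\frac{\alpha\gamma}{\rho}\big[\nabla L(\theta_t+\rho u_t)-\nabla L(\theta_t)\big]+X_t\,\varepsilon\nu\,\xi_t .\tag{1}
$$

Here $X_t\sim\mathrm{Bernoulli}(p)$, $\xi_t$ is uniform on the unit ball, and all these variables are independent. We call an iteration with $X_t=1$ a SAM step. RST is the case $\gamma=\rho$, and G-RST is the case $\gamma=\rho/p$. The expected number of extra propagations per iteration is $p$.

The last term is not part of the algorithm in [2]. Its size relative to a SAM step is $O(\nu)$, and $\nu$ will tend to zero. Without some perturbation, a symmetry could keep the top component of the gradient equal to zero forever.

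### 2.2 Setting

**Assumption 1.** The loss $L$ is $C^4$ on $\mathbb R^d$. The set $\Gamma$ is a $C^2$ submanifold of local minimizers, of codimension $m\ge1$. The Hessian $H(z)=\nabla^2L(z)$ has rank $m$ for $z\in\Gamma$.

Write $\lambda_1\ge\dots\ge\lambda_m>0$ for the nonzero eigenvalues of $H$, and $e_i$ for orthonormal eigenvectors. Let $\Phi(\theta)$ be the limit of the gradient flow started at $\theta$. Near $\Gamma$, the map $\Phi$ takes values in $\Gamma$, has a locally Lipschitz second derivative, and satisfies $\partial\Phi\,\nabla L=0$. On $\Gamma$, its derivative is the orthogonal projection onto the tangent space. See [8, Lemma B.15] and [9, Lemmas 4.3 and C.2].

**Assumption 2.** The number $\kappa>0$ and the point $z_*\in\Gamma$ are fixed, and $p=\kappa\alpha$. We take any limit in which

$$
\alpha,\rho,\nu\to0,\qquad \varepsilon/\rho\to\chi\in[0,\infty),\qquad \rho/\nu\to0,\qquad\alpha\log(1/\nu)\to0 .
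$$

The initial point satisfies $\theta_0=z_*+O(\varepsilon)$ and $\nabla L(\theta_0)\neq0$.

For example, $\nu=\max(\alpha,\sqrt\rho)$ is admissible. RST has $\chi=0$ and G-RST has $\chi=1/\kappa$.

Let $t_0<t_1<\cdots$ be the SAM steps, and put $z_n=\Phi(\theta_{t_n})$. Fix $S>0$ and a relatively open set $\mathcal O\subset\Gamma$ that contains $z_*$ and has compact closure $\bar{\mathcal O}\subset\Gamma$. Let $N$ be the smaller of $\lceil S/(\varepsilon\rho)\rceil$ and the first $n$ with $z_n\notin\mathcal O$. The *weight* of a simple eigenvalue $\lambda_i$ is

$$
W_i=\frac1{\mathbb EN}\,\mathbb E\sum_{n<N}\langle u_{t_n},e_i(z_n)\rangle^2 .
$$

### 2.3 Understanding RST as a Competition between Eigenvalues

For RST, a SAM step moves $z_n$ by about $-\frac{\varepsilon\rho}2\,\partial\Phi\,\nabla^3L[u,u]$ on average. This reduces the curvature in the direction $u$. The weights therefore describe which eigenvalues are regularized.

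On short time scales, the rescaled gradient $v_n=\nabla L(\theta_{t_n})/\varepsilon$ behaves like the Markov chain

$$
v_{n+1}=e^{-\tau_nH}\Big(I-\frac{H^2}{r_n}\Big)v_n,\qquad r_n=\|v_n\|,\tag{2}
$$

where the $\tau_n$ are independent exponential variables with rate $\kappa$. Under a stationary law $\mu$ of this chain, the $i$-th coordinate has growth rate

$$
G_i(\mu)=\mathbb E_\mu\log\Big|1-\frac{\lambda_i^2}{r}\Big|-\frac{\lambda_i}{\kappa}.\tag{3}
$$

The SAM steps excite the sharp directions most strongly, and the gradient steps between them damp those same directions most strongly. The outcome depends on $\kappa=p/\alpha$. The coefficient $\gamma$ does not appear in (2), so increasing it cannot compensate for a small $\kappa$.

### 2.4 Implicit Bias of RST

Let $\nabla_\Gamma$ denote the gradient along $\Gamma$, and consider

$$
\dot Z=-\frac{c_i(Z)}2\,\nabla_\Gamma\lambda_i(Z),\qquad Z(0)=z_*,\qquad c_i=1+\chi\lambda_i\Big(\frac12+\frac{\kappa}{2\kappa+\lambda_i}\Big).\tag{4}
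$$

We say that (1) *follows the flow of $\lambda_i$* if, whenever the solution of (4) stays in $\mathcal O$ on $[0,S]$,

$$
\max_{t\le S/(p\alpha\gamma\rho)}\|\theta_t-Z(p\alpha\gamma\rho\,t)\|\to0\quad\text{in probability.}
$$

**Theorem 1.** *Under Assumptions 1 and 2, suppose that $\lambda_1$ is simple and $\kappa\ge\lambda_1/2$ on $\bar{\mathcal O}$. Then $W_1\to1$, and (1) follows the flow of $\lambda_1$.*

The proof is in Appendix A. The limiting flow of SAM is $\dot Z=-\frac12\nabla_\Gamma\lambda_1$, evaluated at time $\alpha\rho^2t$ [7]. Since $\lambda_1$ does not increase along it, we obtain the following.

**Corollary 1.** *Let $\kappa>\lambda_1(z_*)/2$. Take any finite segment of the limiting path of SAM from $z_*$ on which $\lambda_1$ is simple. G-RST with $p=\kappa\alpha$ follows that segment. Its speed per iteration is that of SAM multiplied by*

$$
1+\frac{\lambda_1}{2\kappa}+\frac{\lambda_1}{2\kappa+\lambda_1}\in(1,5/2),
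$$

*and it uses $1+\kappa\alpha$ propagations per iteration on average.*

## 3 Study of Low Scheduling Probabilities

### 3.1 Regimes below the Threshold

**Theorem 2.** *Under Assumptions 1 and 2, suppose that $\lambda_1,\dots,\lambda_m$ are simple on $\bar{\mathcal O}$. The conditions below are required at every point of $\bar{\mathcal O}$.*

*(a) For $0<k_0<k_1<1/2$ there is $\delta=\delta(k_0,k_1)\in(0,1)$ such that, if $\kappa/\lambda_1\in[k_0,k_1]$ and $\lambda_m\le\delta\lambda_1$, then $\limsup W_1<1$.*

*(b) For $\eta>0$ there is $\delta=\delta(\eta)>0$ with the following property. If every number in $[0,\pi\kappa]$ is within $\delta\kappa$ of a nonzero eigenvalue, then $W_i\to0$ for every $i$ with $\lambda_i\ge(1+\eta)\pi\kappa$.*

*(c) There is $\kappa_0=\kappa_0(L,\mathcal O)>0$ such that, if $\kappa\le\kappa_0$, then $W_m\to1$ and (1) follows the flow of $\lambda_m$.*

The proof is in Appendix A.

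### 3.2 Examples

Take $L(y,x)=\frac12\sum_i\lambda_i(y)x_i^2$ with $y\in\mathbb R$, and run RST. By Lemma 5, a SAM step changes the projected coordinate $y$ on average by $-\frac{\varepsilon\rho}{2}\big(\sum_i\lambda_i'(y)\langle u,e_i\rangle^2+o(1)\big)$.

**The constant $1/2$ is optimal.** Let $m=2$, $\lambda_1\equiv1$ and $\kappa<1/2$. Let $\lambda_2$ be small, with $\lambda_2'>0$. The flow of $\lambda_1$ is constant. By part (a), the expected displacement of RST is bounded away from zero. Both conclusions of Theorem 1 therefore fail.

**The top eigenvalue can be ignored.** Let only $\lambda_1$ depend on $y$, and assume the hypotheses of part (b) for $i=1$. Then the SAM flow reduces $\lambda_1$, while RST does not move in the limit.

**RST can sharpen the minimum.** Let $\lambda_1=6+2\cos y$ and $\lambda_2=2-\cos y$, and start in $0<y<\pi$. For $\kappa\ge4$, RST moves toward $y=\pi$, where $\lambda_1$ and the trace are smallest. For small $\kappa$, it moves toward $y=0$, where both are largest.

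### 3.3 Summary

| SAM rate $\kappa=p/\alpha$ | Spectrum | Behavior |
|---|---|---|
| $\kappa\ge\lambda_1/2$ | $\lambda_1$ simple | same path as SAM |
| $\kappa<\lambda_1/2$ | has a sufficiently small nonzero eigenvalue | lower eigenvalues gain weight |
| $\kappa<\lambda_1/\pi$ | sufficiently dense in $[0,\pi\kappa]$ | $\lambda_1$ has no weight |
| $\kappa$ small | nonzero eigenvalues simple | flow of $\lambda_m$ |

## 4 General Framework for Arbitrary Schedules

We now allow the times and strengths of the SAM steps to be chosen in any way, even with full knowledge of the loss. Let $L(\theta)=\frac12\theta^\top H\theta$ with $H\succeq0$, and omit the perturbation. The gradient $g_t=H\theta_t$ satisfies

$$
g_{t+1}=\Big(I-\alpha H-\frac{\alpha\gamma_t}{\|g_t\|}H^2\Big)g_t .
$$

A *schedule* is any real sequence $(\gamma_t)$ for which this recursion is defined. Its SAM steps are the times with $\gamma_t\ne0$. For $0<x<1$ put

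$$
p_*(x)=\frac2\pi\arcsin\frac{x}{2-x}.
$$

**Theorem 3.** *Let $e$ be a unit eigenvector of $H$ with eigenvalue $\lambda\in(0,1/\alpha)$, and write $p_*=p_*(\alpha\lambda)$.*

*(a) Let $0<p<p_*$ and $\sigma>0$. Suppose that every point of $[0,\lambda]$ is within $\lambda/(16T^2)$ of an eigenvalue $\lambda_j\in[0,\lambda]$ with $|\langle u_0,e_j\rangle|\ge\sigma$. Then every schedule with at most $pT$ SAM steps in $T$ iterations satisfies*

$$
|\langle g_T,e\rangle|\le\frac2\sigma\,\exp(-I(p)T)\,\|g_T\|,\qquad I(p)=2\int_p^{p_*}\operatorname{arcosh}\frac{\tan(\pi p_*/2)}{\tan(\pi q/2)}\,dq>0 .
$$

*(b) Let $p_*<p\le1$ and $0<\lambda'<\lambda$. There is $c>0$ such that, for all large $T$, some schedule with at most $pT$ SAM steps satisfies*

$$
|\tan\angle(g_T,e)|\le\exp(-cT)\,|\tan\angle(g_0,e)|
$$

*whenever $\langle g_0,e\rangle\neq0$ and all other eigenvalues lie in $[0,\lambda']$. The ratios $\gamma_t/\|g_t\|$ are nonnegative. They, the constant $c$ and the required size of $T$ do not depend on the dimension or on the other eigenvalues.*

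The proof is in Appendix B. Part (a) applies in dimension of order $T^2$. Some condition on the dimension is necessary, because a schedule that knows the spectrum can cancel each lower eigenvalue with one step.

As $\alpha\lambda\to0$ we have $p_*\sim\alpha\lambda/\pi$. This matches the cutoff in Theorem 2(b), and is $2/\pi$ times the threshold in Theorem 1. It gives theoretical support to the recommendation of constant schedules in [2].

## 5 Conclusion

In the limit studied here, RST retains the implicit bias of SAM for every spectrum with a simple top eigenvalue exactly when $p\ge\alpha\lambda_1/2$. Below this rate it can regularize different eigenvalues, regardless of the penalty coefficient. On high-dimensional quadratic losses, no schedule improves on the fraction $p_*$.

The results concern full-batch gradients without momentum. Theorems 1 and 2 treat the critical scale $p=\Theta(\alpha)$, use a vanishing perturbation, and give no convergence rate. We have not determined the limiting weights for every spectrum below the threshold.

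## Appendix A. Proofs of Theorems 1 and 2

We first study the stationary laws of (2), and then transfer the conclusions to (1). Throughout, $a_i=\lambda_i^2$.

### A.1 The Limiting Chain

In this subsection $H$ is a fixed positive definite matrix on $\mathbb R^m$, and vectors are written in its eigenbasis. A *stationary law* is an invariant probability measure of (2) on $\mathbb R^m\setminus\{0\}$. Write $r=\|v\|$ and $u=v/r$. Let $v^{\le\lambda}$ be the projection of $v$ onto the eigenvalues at most $\lambda$. We call $v\mapsto(I-H^2/r)v$ the *kick*. The chain is invariant under the scaling $(H,\kappa,v)\mapsto(cH,c\kappa,c^2v)$.

**Lemma 1.** *Let $\mu$ be a stationary law.*

*(i) The set $\mathcal K=\{v:\|v^{\le\lambda}\|\le\lambda^2\text{ for all }\lambda>0\}$ is preserved by the kick and by $e^{-\tau H}$. Its inequalities hold strictly $\mu$-almost surely. On $\mathcal K\setminus\{0\}$ we have $\langle u,Hu\rangle\ge\frac45\sqrt r$.*

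*(ii) The norm $r$ has a density bounded by $\frac54\kappa r^{-3/2}$. The quantities $\mathbb E|\log r|$, $\mathbb E|\log|r-a_i||$ and $|G_i|$ are bounded uniformly in $\mu$, and locally uniformly in $H$.*

*(iii) If $\mu$ is ergodic, then for each $i$ either $v_i=0$ almost surely, or $v_i\ne0$ almost surely and $G_i=0$.*

*(iv) If $\mu$ is supported on $\mathbb Re_i$, then $r_n/a_i$ is ergodic with law $\mathrm{Beta}(k,k+1)$, where $k=\kappa/\lambda_i$.*

*Proof.* (i) Let $b=\|v^{\le\lambda}\|\le r$. For $a_i\le\lambda^2$ we have $|1-a_i/r|\le\max(1,\lambda^2/r)$. The kick therefore maps $b$ to at most $\max(b,\lambda^2)$, and

$$
b_{n+1}\le e^{-\lambda_m\tau_n}\max(b_n,\lambda^2).
$$

The stationary sequence $\max(b_n,\lambda^2)$ is nonincreasing, hence constant. This forces $b_1<\lambda^2$. On $\mathcal K$,

$$
\langle v,Hv\rangle=\int_0^\infty\big(r^2-\|v^{\le\lambda}\|^2\big)\,d\lambda\ge\int_0^{\sqrt r}(r^2-\lambda^4)\,d\lambda=\tfrac45r^{5/2}.
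$$

(ii) After a kick, the norm decreases with $\tau$ at speed $r\langle u,Hu\rangle\ge\frac45r^{3/2}$. The density of $\tau$ is at most $\kappa$, which gives the density bound. Together with $r<a_1$, this bounds $\mathbb E|\log|r-a_i||$. The inequality $r_{n+1}\ge e^{-\lambda_1\tau_n}\min_i|r_n-a_i|$ then bounds $\mathbb E|\log r|$.

(iii) By (ii), the event $v_i=0$ is almost surely invariant. On its complement, $n^{-1}\log|v_{n,i}|\to G_i$ by the ergodic theorem. By stationarity, the same quantity tends to zero in probability.

(iv) The sequence $B_n=r_n/a_i\in(0,1)$ satisfies

$$
B_{n+1}=U_n(1-B_n),\qquad U_n=e^{-\lambda_i\tau_n}\sim\mathrm{Beta}(k,1).\tag{5}
$$

Two solutions with the same $U_n$ converge to each other. So the invariant law is unique, and hence ergodic. The product of independent $\mathrm{Beta}(k,1)$ and $\mathrm{Beta}(k+1,k)$ variables is $\mathrm{Beta}(k,k+1)$, as one checks by comparing moments. ∎

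The next lemma is the source of the constant $1/2$.

**Lemma 2.** *Let $V_k(y)=\mathbb E\log|1-y/B|$, where $B\sim\mathrm{Beta}(k,k+1)$.*

*(i) If $k\ge1/2$, then $V_k(y)\le y/k$ for $0\le y\le1$.*

*(ii) If $k<1/2$, then $y^{-k}V_k(y)$ has a positive limit as $y\downarrow0$. The convergence is locally uniform in $k$.*

*Proof.* (i) The density of $B$ is $2(1-r)$ times the $\mathrm{Beta}(k,k)$ density. For $k\ge1/2$, a $\mathrm{Beta}(k,k)$ variable can be written as $r=\frac12+R\cos\varphi$, with $\varphi$ uniform and $R\in(0,\frac12]$ independent of $\varphi$. For $k=1/2$, take $R=1/2$. For $k>1/2$, take the polar coordinates of a point in the disk with density proportional to $(\frac14-R^2)^{k-3/2}$.

Fix $R$, and let $F(y)=\mathbb E_\varphi[2(1-r)\log|1-y/r|]$. This function is continuous, and it has three properties.

- For $0\le y\le\frac12-R$, we have $F(y)\le0$.
- For $y=\frac12+R\cos\psi$, we have $F(y)=2y+\text{const}$. This follows from the expansion $\log|\cos\psi-\cos\varphi|=-\log2-2\sum_{n\ge1}n^{-1}\cos n\psi\cos n\varphi$.
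- For $\frac12+R<y<1$, we have $F'(y)=\mathbb E[2(1-r)/(y-r)]\ge2$.

By symmetry, $F(1)=\mathbb E[(1-2r)\log\frac{1-r}r]$. This is nonnegative and increasing in $R$. At $R=1/2$ it equals $2$, by the second property and $F(0)=0$. Hence, for $y\ge\frac12-R$,

$$
F(y)\le F(1)-2(1-y)\le yF(1).
$$

The first property gives $F(y)\le yF(1)$ for the remaining $y$. Averaging over $R$ yields $V_k(y)\le yV_k(1)$. Taking logarithms in (5) gives $V_k(1)=1/k$.

(ii) Let $C_k$ be the normalizing factor in the density of $B$. Substituting $B=yt$ and using dominated convergence,

$$
y^{-k}V_k(y)\to C_k\int_0^\infty t^{k-1}\log\Big|1-\frac1t\Big|\,dt=\frac{C_k}{k}\,\mathrm{p.v.}\!\int_0^\infty\frac{t^{k-1}}{1-t}\,dt=\frac{\pi C_k}{k}\cot(\pi k)>0 .
$$

The domination is locally uniform in $k$. ∎

**Lemma 3.** *Let $\lambda_1$ be simple and $\kappa\ge\lambda_1/2$. An ergodic stationary law either is supported on $\mathbb Re_1$ and has $G_1=0$, or has $G_1>0$.*

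*Proof.* Scale so that $\lambda_1=1$ and $\kappa=k\ge1/2$. Put $s=|v_1|$ and $b=(r^2-s^2)^{1/2}$.

*Step 1: laws with $v_1=0$.* Let $j$ be the first index with $v_j\ne0$. Lemma 1 gives $r<a_j$ and $G_j=0$. Therefore

$$
G_1=\mathbb E\log\frac{1-r}{a_j-r}-\frac{1-\lambda_j}{k}\ge-2\log\lambda_j-2(1-\lambda_j)>0 .
$$

It remains to show that a stationary law with $v_1\ne0$ almost surely has $b=0$.

*Step 2: the top axis is accessible.* Start from $v_0\in\mathcal K$ with $s_0>0$ and $r_0<1$. Choose each $\tau_n\ge0$ deterministically, as the least value for which $r_{n+1}\le1/2$. Then $s_1>0$.

For $n\ge1$, the norm just after the kick is at most $1-r_n$. While the norm exceeds $1/2$, its logarithm decreases at rate at least $\frac45\sqrt{1/2}>\frac12$. Thus $\tau_n\le2\log(2(1-r_n))$, and

$$
\frac{s_{n+1}}{s_n}=e^{-\tau_n}\frac{1-r_n}{r_n}\ge\frac1{4r_n(1-r_n)}\ge1 .
$$

Since $s_n$ is bounded, it follows that $r_n\to1/2$. For $j\ge2$ we then have $|1-a_j/r_n|\to|1-2a_j|<1$. Hence $b_n\to0$ and $s_n\to1/2$.

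This orbit avoids the origin, so each of its points depends continuously on the waiting times. The exponential law has support $[0,\infty)$. Consequently, for every $\delta>0$, the random chain reaches

$$
\mathcal A_\delta=\{|s-\tfrac12|\le\delta,\ b\le\delta\}
$$

with positive probability.

*Step 3: the top axis attracts locally.* Let $B_n$ solve (5) with $B_0=1/2$ and $U_n=e^{-\tau_n}$. The law of $B_1$ is absolutely continuous with respect to the stationary law, so the ergodic theorem applies to this sequence.

By Lemma 2(i), $V_k(a_j)-\lambda_j/k\le(a_j-\lambda_j)/k<0$ for $j\ge2$. By monotone convergence, choose $\eta\in(0,1)$ with $5\eta<1/k$ and

$$
\mathbb E\log\big(|1-a_j/B|+\eta\big)-\lambda_j/k<-5\eta\qquad(j\ge2).
$$

The ergodic theorem, the integrability of $\log B$ and the law of large numbers give a constant $K\ge1$ with the following property. With probability at least $1/2$, for all $n\ge l\ge0$ and $j\ge2$,

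$$
\prod_{i<n}e^{-\lambda_j\tau_i}\Big(\Big|1-\frac{a_j}{B_i}\Big|+\eta\Big)\le Ke^{-4\eta n},\qquad B_n\ge\frac{e^{-\eta n}}K,\qquad\prod_{i=l}^{n-1}U_i\le Ke^{\eta l-4\eta(n-l)}.\tag{6}
$$

Put $K'=K+2K^3/(e^{2\eta}-1)$, and choose $\delta$ with $2K^2(K+K')\delta\le\eta$. We claim that, for $v_0\in\mathcal A_\delta$ and on the event (6),

$$
b_n\le K\delta e^{-4\eta n},\qquad q_n:=|s_n-B_n|\le K'\delta e^{-2\eta n}.
$$

Suppose that this holds up to time $n$. For $i\le n$ we have $|r_i-B_i|\le b_i+q_i$. This gives $r_i\ge B_i/2$ and $|1/r_i-1/B_i|\le\eta$. The first inequality in (6) now bounds $b_{n+1}$ as claimed.

Next, $s_{i+1}=U_i|s_i/r_i-s_i|$ and $1-s_i/r_i\le b_i/r_i\le2K^2\delta e^{-3\eta i}$. Thus $q_{i+1}\le U_i(q_i+2K^2\delta e^{-3\eta i})$, and

$$
q_{n+1}\le K\delta e^{-4\eta(n+1)}+2K^3\delta\sum_{l\le n}e^{-2\eta l-4\eta(n+1-l)}\le K'\delta e^{-2\eta(n+1)} .
$$

This proves the claim.

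*Step 4: conclusion.* By Steps 2 and 3 and the Markov property, $b_n\to0$ with positive probability from $\mu$-almost every starting point. By Poincaré recurrence, the event $\{b_0>0,\ b_n\to0\}$ has probability zero for the stationary chain. Hence $b=0$ almost surely. ∎

Call the index $i$ *dominated* at $H$ if there are $c>0$ and weights $\omega_j\ge0$, summing to one, such that

$$
G_i(\mu)\le\sum_j\omega_jG_j(\mu)-c\tag{7}
$$

for all stationary laws of all matrices whose spectra are sufficiently close to that of $H$.

**Lemma 4.** *(i) With a suitable $\delta(\eta)$, the indices in Theorem 2(b) are dominated.*

*(ii) On a compact set of simple spectra, all $i<m$ are dominated when $\kappa$ is sufficiently small.*

*Proof.* (i) Scale so that $\kappa=1$. Let $J=[\zeta_0,\pi^2]$ with $0\le\zeta_0\le1$, and let $\lambda>\pi$. Let $g$ be the Green function of the complement of $J$ with pole at infinity. Let $\omega$ be the harmonic measure on $J$ seen from $\lambda^2$. For real $r$, the function $\log|\zeta-r|-g(\zeta)$ is subharmonic off $J$ and bounded above. Hence

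$$
\log|\lambda^2-r|\le\int\log|\zeta-r|\,d\omega(\zeta)+g(\lambda^2).
$$

Writing $G(w)=\mathbb E\log|1-w^2/r|-w$, we obtain

$$
G(\lambda)\le\int G(\sqrt\zeta)\,d\omega+\Lambda,\qquad\Lambda=g(\lambda^2)+\int\sqrt\zeta\,d\omega-\lambda .
$$

For $\zeta_0=0$, the classical formulas are

$$
g(\lambda^2)=2\operatorname{arcosh}\frac\lambda\pi,\qquad d\omega=\frac{\lambda\sqrt{\lambda^2-\pi^2}}{\pi(\lambda^2-\zeta)\sqrt{\zeta(\pi^2-\zeta)}}\,d\zeta .
$$

They give $\int\sqrt\zeta\,d\omega=\frac{2\lambda}\pi\arcsin\frac\pi\lambda$, and so

$$
\Lambda=-2\int_1^{\lambda/\pi}\arccos(1/t)\,dt<0 .
$$

The quantity $\Lambda$ is continuous in $(\zeta_0,\lambda)$. It tends to $-\infty$ as $\lambda\to\infty$, uniformly in $\zeta_0$. We can therefore fix $\zeta_0,c>0$, depending only on $\eta$, such that $\Lambda\le-2c$ for all $\lambda\ge(1+\eta)\pi$.

By the density bound in Lemma 1(ii), the functions $G$ are equicontinuous on compact subsets of $(0,\infty)$, uniformly over all dimensions, spectra and stationary laws. Move the mass at each $\sqrt\zeta$ to a nearest eigenvalue, and call the resulting masses $\omega_j$. For small $\delta(\eta)$, this changes the integral by at most $c/2$. A sufficiently small change of the spectrum costs at most another $c/2$. This proves (7).

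(ii) For $\kappa\le1$, the density bound and $r<a_1$ give $G_i-G_m\le C-(\lambda_i-\lambda_m)/\kappa$, with $C$ independent of $\kappa$. Take $\omega_m=1$. ∎

### A.2 From the Loss to the Chain

We return to (1). Put

$$
y_n=\theta_{t_n},\qquad v_n=\nabla L(y_n)/\varepsilon,\qquad r_n=\|v_n\|,\qquad\tau_n=\alpha(t_{n+1}-t_n-1).
$$

Write $u_n,\xi_n$ for the values at time $t_n$, and let $\mathcal F_n$ be the history up to $y_n$. The variables $\tau_n$ and $\xi_n$ are independent of each other and of $\mathcal F_n$. The law of $\tau_n$ converges to the exponential law with rate $\kappa$. Its atoms are at most $\kappa\alpha$, and $\mathbb P(\tau_n>t)\le e^{-\kappa t}$.

Put $h=\alpha+\nu$. For $z\in\Gamma$ and $u=v/\|v\|$, define

$$
f(z,v)=-\tfrac12\partial\Phi\,\nabla^3L[u,u]+\chi\Big(\partial^2\Phi[u,v]+\tfrac12\partial^2\Phi[Hu,Hu]\Big),
$$

with all derivatives taken at $z$. The error bounds in the next lemma are deterministic and uniform.

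**Lemma 5.** *While $z_n$ stays in a fixed compact neighborhood of $\bar{\mathcal O}$ in $\Gamma$, we have $0<r_n\le C$ almost surely, and $\theta_t=z_n+O(\varepsilon)$ for $t_n\le t\le t_{n+1}$. With $H=H(z_n)$,*

$$
v_{n+1}=(I-\alpha H)^{\tau_n/\alpha}\Big[\Big(I-\alpha H-\frac{H^2}{r_n}\Big)v_n+\nu H\xi_n\Big]+O(\rho),\tag{8}
$$

$$
z_{n+1}-z_n=\varepsilon\rho\,\big(f(z_n,v_n)+o(1)\big)+\varepsilon\nu\,\partial\Phi(y_n)\xi_n .\tag{9}
$$

*For some $c>0$ and all $\delta\in(0,1)$,*

$$
\mathbb P\big(\min_i|r_{n+1}-a_i(z_{n+1})|\le\delta\mid\mathcal F_n\big)+\mathbb P\big(r_{n+2}\le\delta\mid\mathcal F_n\big)\le C(\delta^c+h).\tag{10}
$$

*Proof.* Near $\Gamma$, the rank assumption gives $\|\theta-\Phi(\theta)\|\le C\|\nabla L(\theta)\|$. Therefore

$$
\nabla L(\theta)=H(\Phi(\theta))(\theta-\Phi(\theta))+O(\|\nabla L(\theta)\|^2).
$$

The normalized gradient is thus within $O(\|\nabla L\|)$ of the normal space. It follows that a gradient step multiplies $\|\nabla L\|$ by a factor in $[e^{-C\alpha},e^{-c\alpha}]$.

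Suppose that $r_n\le R$, where $R$ bounds both $r_0$ and $2\sup a_1$. The displacement in the SAM step is

$$
-\alpha\varepsilon v_n-\varepsilon\nabla^2L(y_n)u_n-\tfrac{\varepsilon\rho}2\nabla^3L(y_n)[u_n,u_n]+\varepsilon\nu\xi_n+O(\varepsilon\rho^2).\tag{11}
$$

Since $\varepsilon=O(\rho)$, the rescaled gradient $v_n^+$ after this step equals the bracket in (8) up to $O(\rho)$. In particular,

$$
\min_i|r_n-a_i|-Ch\le\|v_n^+\|\le\max_i|r_n-a_i|+Ch\le R.\tag{12}
$$

This proves boundedness by induction. The perturbation has a density, so $v_n^+\ne0$ almost surely.

The subsequent gradient steps have total length $O(\varepsilon)$. Each maps the rescaled gradient $v$ to $(I-\alpha H)v+O(\alpha\varepsilon\|v\|)$. These errors sum to $O(\varepsilon)$, which proves (8).

Differentiating $\partial\Phi\,\nabla L=0$ gives $\partial\Phi\,\nabla^2L\,u=-\partial^2\Phi[u,\nabla L]$. Expanding $\Phi$ to second order along (11) therefore gives the right side of (9). Each gradient step changes $\Phi$ by $O(\alpha^2\varepsilon^2\|v\|^2)$. These changes sum to $O(\alpha\varepsilon^2)=o(\varepsilon\rho)$.

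During the gradient steps, the rescaled norm spends at most $1+C(\delta+\varepsilon)/\alpha$ iterations within $\delta+C\varepsilon$ of a given $a_i(z_n)$, for small $\delta$. The atoms of $\tau_n$ are at most $\kappa\alpha$. So the first probability in (10) is at most $C(\delta+h)$. The second bound follows from the first, from (12), and from $r_{n+2}\ge e^{-C\tau_{n+1}}\|v_{n+1}^+\|$. ∎

The last terms in (9) form a martingale with total variance $O(\varepsilon\nu^2/\rho)=o(1)$ up to time $N$. Since $f$ is bounded, $\mathbb EN\ge c/(\varepsilon\rho)$.

Define a probability law $Q$ on a trajectory together with an index $n$ by

$$
\mathbb E_QY=\frac1{\mathbb EN}\,\mathbb E\sum_{n<N}Y_n .
$$

Replacing $n$ by $n+1$ changes this law by $O(\varepsilon\rho)$ in total variation. Since $\{n<N\}\in\mathcal F_n$, the future waiting times and perturbations keep their laws and their independence under $Q$. By (10), the events $r_n\le\delta$ and $\min_i|r_n-a_i|\le\delta$ have $Q$-probability at most $C(\delta^c+h)$.

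A coordinate that vanishes in the limit may still be growing from the noise level. To record this, for each index $i$ such that $\lambda_i$ is simple on $\bar{\mathcal O}$, put

$$
w_{n,i}=\frac{\langle v_n,e_i(z_n)\rangle}\nu,\qquad\ell_{n,i}=\log\max(|w_{n,i}|,1),\qquad x_{n,i}=\frac{\ell_{n,i}}{\log(1/\nu)}.
$$

**Lemma 6.** *Every sequence of parameters satisfying Assumption 2 has a subsequence along which $(z_n,x_n,v_n)$ converges in law under $Q$. The limit $(z,x,v)$ has $0\le x_i\le1$ and the following properties.*

*(i) Given $(z,x)$, the law $\mu$ of $v$ is stationary for (2), on the normal space at $z$ and with matrix $H(z)$. The sequence $(v_{n+j})_{j\ge0}$ converges jointly to this stationary chain.*

*(ii) There are integrable functions $D_i$ of $(z,x)$ such that $D_i\ge G_i(\mu)$, with equality when $x_i>0$. For every smooth $F$,*

$$
\mathbb E\sum_i\partial_{x_i}F(z,x)\,D_i=0.\tag{13}
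$$

*In particular, $\mathbb E\,G_i(\mu)\le0$.*

*Proof.* Choose the signs of consecutive eigenvectors consistently. Since $z_{n+1}-z_n=O(\varepsilon)$, equation (8) gives

$$
w_{n+1,i}=A_{n,i}w_{n,i}+(1-\alpha\lambda_i)^{\tau_n/\alpha}\lambda_i\langle\xi_n,e_i\rangle+O(\rho/\nu),\tag{14}
$$

where $A_{n,i}=(1-\alpha\lambda_i)^{\tau_n/\alpha}(1-\alpha\lambda_i-a_i/r_n)$.

Put $\Delta_{n,i}=\ell_{n+1,i}-\ell_{n,i}$. Then $|\Delta_{n,i}|\le|\log|A_{n,i}||+C$. Consequently

$$
Q(|\Delta_{n,i}|>t)\le C(e^{-ct}+h),\qquad|\Delta_{n,i}|\le\log(1/\nu)+C .
$$

Because $h\log(1/\nu)\to0$, these increments are uniformly integrable.

*Stationarity.* Pass to a subsequence along which $\big(z_n,x_n,(v_{n+j},\tau_{n+j},\Delta_{n+j})_{j\ge0}\big)$ converges in law. Both $z_{n+1}-z_n$ and $x_{n+1}-x_n$ tend to zero in probability. The limiting sequence is therefore stationary given $(z,x)$. Its vectors are normal to $\Gamma$, and by (10) they are nonzero. Its waiting times are independent exponential variables, independent of $(z,x,v_0)$. Equation (8) passes to the limit and becomes (2). This proves (i).

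*The identity (13).* In the limit, set $D_i=\mathbb E[\Delta_{0,i}\mid z,x]$. By telescoping,

$$
\log(1/\nu)\,\mathbb E_Q\big[F(z_{n+1},x_{n+1})-F(z_n,x_n)\big]=O(\varepsilon\rho\log(1/\nu))\to0 .
$$

The change in $z$ contributes $O(\varepsilon\log(1/\nu))\to0$. The mean value theorem and uniform integrability now give (13).

On $\{x_i>0\}$, the variable $|w_{n,i}|$ diverges. Thus (14) gives $\Delta_{0,i}=\log|A_{0,i}|$ in the limit, and $D_i=G_i(\mu)$ there.

*The inequality $D_i\ge G_i$.* Drop the index $i$, and fix an integer $J\geq1$. Run (2) from $v_n$ with the matrix $H(z_n)$ and the same waiting times. Let $\hat A_0,\dots,\hat A_{J-1}$ be its multipliers for the $i$-th coordinate. They do not depend on the future perturbations. By (8) and (10), they are well defined with probability tending to one, and $\hat A_j-A_{n+j}\to0$ in probability.

Put $\Pi=\prod_{j<J}\hat A_j$. Iterating (14) gives

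$$
w_{n+J}=\Pi w_n+Y+o_P(1)\max(|w_n|,1),\qquad Y=\sum_{j<J}\beta_j\langle\xi_{n+j},e(z_n)\rangle .
$$

The coefficients $\beta_j$ depend only on $\mathcal F_n$ and the waiting times, and $|\beta_0|=|\Pi|\lambda/|1-a/r_n|$.

Given these data, $Y$ is a sum of independent symmetric log-concave variables. Its density is therefore symmetric and unimodal, and at a point $y$ it is at most $\min(C/|\beta_0|,\,1/(2|y|))$. So, for $\delta\le1/2$,

$$
Q\Big(|\Pi w_n+Y|\le\delta\max(|\Pi w_n|,|\beta_0|)\Big)\le C\delta ,
$$

where $C$ does not depend on $J$. For fixed $J$, both $|\Pi|$ and $|\beta_0|$ are bounded away from zero in probability. The error term can thus be absorbed, and the limiting sequence satisfies

$$
\mathbb P\Big(\sum_{j<J}\Delta_j<\sum_{j<J}\log|A_j|+\log\frac\delta2-\log^+\frac{|1-a/r_0|}\lambda\Big)\le C\delta .
$$

Divide by $J$, let $J\to\infty$, and then let $\delta\to0$. The ergodic average of $\Delta_j$ is almost surely at least that of $\log|A_j|$. Conditioning on $(z,x)$ gives $D_i\ge G_i(\mu)$.

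Finally, $F=x_i$ in (13) gives $\mathbb E\,G_i(\mu)\le\mathbb ED_i=0$. ∎

**Lemma 7.** *If $\lambda_i$ is simple on $\bar{\mathcal O}$ and $W_i\to1$ for every $S$, then (1) follows the flow of $\lambda_i$.*

*Proof.* First-order perturbation theory gives $\partial\Phi\,\nabla^3L[e_i,e_i]=\nabla_\Gamma\lambda_i$. The coefficient of $t^2$ in $\partial\Phi(z+te_i)\nabla L(z+te_i)=0$ gives $\partial^2\Phi[e_i,e_i]=-\nabla_\Gamma\lambda_i/(2\lambda_i)$. Hence

$$
f(z,\pm re_i)=-\frac12\Big[1+\chi\Big(\frac r{\lambda_i}+\frac{\lambda_i}2\Big)\Big]\nabla_\Gamma\lambda_i .
$$

Work along a subsequence from Lemma 6. The limit $v$ lies on $\mathbb Re_i$. By Lemma 1(iv), the averages of $r_j$ converge to $\lambda_i^2\kappa/(2\kappa+\lambda_i)$. Writing $\bar f$ for the vector field in (4), we obtain

$$
\lim_{J\to\infty}\ \lim\ \mathbb E_Q\Big\|\frac1J\sum_{j<J}\big(f(z_{n+j},v_{n+j})-\bar f(z_{n+j})\big)\Big\|=0 .
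$$

Replacing the terms of a partial sum by these moving averages changes the sum by $O(J)$. Thus (9) and Doob's inequality give

$$
\max_{l\le N}\Big\|z_l-z_*-\varepsilon\rho\sum_{n<l}\bar f(z_n)\Big\|\to0\quad\text{in probability.}
$$

The field $\bar f$ is Lipschitz near $\bar{\mathcal O}$ in $\Gamma$. By Grönwall's inequality, $\max_{n\le N}\|z_n-Z(\varepsilon\rho n)\|\to0$ in probability. Since $Z$ stays in $\mathcal O$, the probability of an early exit tends to zero.

Apply this with a slightly larger $S$. By the law of large numbers, $\varepsilon\rho(pt_n-n)\to0$ in probability, uniformly for $n\le N$. Lemma 5 controls the iterates between SAM steps. Every sequence of parameters has such a subsequence, so the claim follows. ∎

### A.3 Proof of Theorem 1

Take any limit from Lemma 6. By Lemma 3 and ergodic decomposition, $G_1(\mu)\ge0$, with equality only if $\mu$ is supported on $\mathbb Re_1$. Lemma 6 gives $\mathbb E\,G_1(\mu)\le0$. Hence $v$ is almost surely a nonzero multiple of $e_1(z)$. It follows that $W_1=\mathbb E_Q\langle u_n,e_1(z_n)\rangle^2\to1$. Lemma 7 completes the proof. ∎

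### A.4 Proof of Theorem 2

(a) Suppose that $W_1\to1$ along a subsequence. Then a limit from Lemma 6 is supported on $\mathbb Re_1$. With $k=\kappa/\lambda_1$ and $y=a_m/a_1$, Lemma 1(iv) gives

$$
G_m(\mu)=V_k(y)-\sqrt y/k .
$$

Since $k\in[k_0,k_1]$ and $k_1<1/2$, Lemma 2(ii) makes this positive for all $0<y\le\delta^2$, provided that $\delta(k_0,k_1)$ is small. This contradicts $\mathbb E\,G_m(\mu)\le0$.

(b), (c) We show that $W_i\to0$ whenever $i$ is dominated at every point of $\bar{\mathcal O}$. Fix $z'\in\bar{\mathcal O}$ and a neighborhood of it on which (7) holds. By Lemma 1(ii), choose $\vartheta\in(0,1)$ with $(1-\vartheta)\sup|G_j|\le c/2$. Apply (13) to

$$
F(z,x)=\varphi(z)\,\psi\Big(x_i-\vartheta\sum_j\omega_jx_j\Big).
$$

Here $\varphi\ge0$ is a smooth cutoff for the neighborhood, with $\varphi(z')>0$. The smooth function $\psi$ vanishes on $(-\infty,0]$ and has $\psi'>0$ on $(0,\infty)$.

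Wherever $\varphi\psi'>0$, we have $x_i>0$, and therefore

$$
D_i-\vartheta\sum_j\omega_jD_j\le G_i-\vartheta\sum_j\omega_jG_j\le-c/2 .
$$

Equation (13) forces $\varphi\psi'=0$ almost surely. So $x_i\le\vartheta<1$ when $z$ is near $z'$. By compactness, $x_i<1$ almost surely.

Since $|\langle v_n,e_i\rangle|\le\nu^{1-x_{n,i}}$, the limit satisfies $\langle v,e_i\rangle=0$. As $v\ne0$, we conclude that $W_i\to0$.

Lemma 4(i) now gives (b). Lemma 4(ii) gives $W_i\to0$ for all $i<m$. Every limit $v$ is normal to $\Gamma$, so $W_m\to1$, and Lemma 7 gives (c). ∎

## Appendix B. Proof of Theorem 3

Put $\beta_t=\gamma_t/(\alpha\|g_t\|)$ and $\zeta(x)=x^2/(4(1-x))$. Then $g_T=P(\alpha H)g_0$, where

$$
P(x)=\prod_{t<T}(1-x-\beta_tx^2)=(1-x)^TR(\zeta(x)),\qquad R(\zeta)=\prod_{t<T}(1-4\beta_t\zeta).
$$

The degree of $R$ is the number of SAM steps. Let $x_0=\alpha\lambda$, $b(q)=\tan^2(\pi q/2)$ and $y(x)=-\log(1-x)$. Direct substitution gives

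$$
\zeta(x)=b(p_*(x)),\qquad y(x)=2\operatorname{arsinh}\sqrt{\zeta(x)} .
$$

Let $\mathfrak g_q$ be the Green function of the complement of $[0,b(q)]$ with pole at infinity, extended by zero to the interval. For $0<p<1$ define

$$
\Psi_p(\zeta)=\int_0^p\mathfrak g_q(\zeta)\,dq .
$$

This function is continuous on $\mathbb C$ and harmonic off $[0,b(p)]$. It equals $p\log|\zeta|+O(1)$ at infinity. Up to an additive constant, it is $\int\log|\zeta-r|\,d\varpi_p(r)$. Here $\varpi_p$ is the measure of mass $p$ obtained by integrating the arcsine laws on $[0,b(q)]$ over $0<q<p$.

For $\zeta=w^2>b(q)$ with $w>0$, we have $\mathfrak g_q(\zeta)=2\operatorname{arcosh}(w/\tan(\pi q/2))$. Moreover,

$$
\frac4\pi\int_0^w\frac{\operatorname{arcosh}(w/a)}{1+a^2}\,da=2\operatorname{arsinh}w,
$$

because both sides vanish at zero and have derivative $2/\sqrt{1+w^2}$. Substituting $a=\tan(\pi q/2)$, we find that for $p<p_*$,

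$$
\Psi_p(\zeta(x))=y(x)\ \text{ if }\zeta(x)\le b(p),\qquad\Psi_p(\zeta(x_0))=y(x_0)-I(p).\tag{15}
$$

*Proof of (a).* Since $\deg R\le pT$, the function $\log|R|-T\Psi_p$ is subharmonic off $[0,b(p)]$ and bounded above. By (15), its value at a point $\zeta(x)$ of that interval is $\log|P(x)|$. The maximum principle and (15) give

$$
|P(x_0)|\le\exp(-I(p)T)\,M,\qquad M=\max_{[0,x_0]}|P| .
$$

Since $\deg P\le2T$, Markov's inequality gives $|P'|\le8T^2M/x_0$ on $[0,x_0]$. So one of the eigenvalues in the hypothesis satisfies $|P(\alpha\lambda_j)|\ge M/2$. Thus $\|g_T\|\ge\sigma M\|g_0\|/2$. On the other hand, $|\langle g_T,e\rangle|\le|P(x_0)|\,\|g_0\|$. This proves (a).

*Proof of (b).* Put $x'=\alpha\lambda'$, and choose $q\in(p_*(x'),p_*)$. Choose $\lfloor pT\rfloor$ points $\zeta_l\in(0,b(q)]$ whose empirical law converges to $\varpi_q/q$ as $T\to\infty$. Take one SAM step with $\beta_t=1/(4\zeta_l)$ for each $l$.

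Up to a constant independent of $x$, the quantity $T^{-1}\log|P(x)|$ equals

$$
-y(x)+\frac1T\sum_l\log|\zeta(x)-\zeta_l| .
$$

At $x_0$ the normalized sum converges to $\frac pq\int\log|\zeta(x_0)-r|\,d\varpi_q(r)$, because $\zeta(x_0)>b(q)$. On $[0,x']$ it is at most the corresponding integral plus $o(1)$, uniformly. To see this, truncate the logarithm from below, use weak convergence, and remove the truncation by Dini's theorem.

By (15) with $q$ in place of $p$,

$$
\liminf_{T\to\infty}\frac1T\log\frac{|P(x_0)|}{\max_{[0,x']}|P|}\ge\Big(\frac pq-1\Big)\big(y(x_0)-y(x')\big)-\frac pq\,I(q).
$$

As $q\uparrow p_*$, the last term tends to zero and the first has a positive limit. Fix $q$ so that the right side is positive. Since $g_T=P(\alpha H)g_0$, this proves (b). ∎
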